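\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\bF}{\overline F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A hazard rate inequality for Gaussian likelihood ratio tests\\ of arbitrary closed null hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
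\maketitle

\begin{abstract}
A multiple test can gain much power by discarding the $p$-values above a threshold $\tau$ and dividing the others by $\tau$. For this, the null $p$-values must remain valid conditionally on being retained. This property is known for one-parameter problems and for a few special composite hypotheses. We study it for the likelihood ratio test of the hypothesis that the mean of a normal vector with known covariance lies in an arbitrary closed set $\Theta$. Let $\nu$ be the largest dimension of an affine subspace $E$ such that some linear function has a strict local maximum on $\Theta\cap E$. If $\ell\ge\nu$, the $\chi^2_\ell$ $p$-value is conditionally valid for every null mean, covariance matrix and threshold. If $\ell<\nu$, then at each level the test is invalid for some null mean and covariance matrix. Thus a chi-square calibration that is valid for all covariance matrices always survives filtering. The exact calibration for one given covariance matrix need not. The proof rests on a hazard rate inequality for the distance from a normal vector to a closed set. Among semialgebraic sets, $\nu$ equals Wilks's codimension precisely for weakly balanced polyhedral complexes. We apply the results to two-sided, one-sided and directional partial conjunction hypotheses in arbitrarily correlated studies, to ties for the largest mean, and to tree metrics.
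\end{abstract}

\section{Introduction}\label{sec-intro}

Suppose that each of $m$ features is examined in $n$ studies. The estimated effects of one feature form a vector $X\sim N_n(\theta,\Sigma)$, where $\Sigma$ is known and positive definite. It need not be diagonal: genome wide association studies, for example, often share controls. For each feature we test a null hypothesis $\theta\in\Theta$, where $\Theta\subset\mR^n$ is nonempty and closed. A leading example is the partial conjunction (PC) hypothesis that at most $r-1$ of the $n$ effects are nonzero \citep{BH08}. Rejecting it shows that the signal is present in at least $r$ studies.

Tests of such hypotheses are calibrated at the least favorable null configuration, and most features are far from that configuration. Most null $p$-values are therefore much larger than uniform, and a standard multiple test loses power. One remedy is to filter out unpromising features before testing \citep{Wang22,DHHR}. Section \ref{subsec-filter} reviews what this remedy requires, and Section \ref{subsec-contrib} describes our results.

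\subsection{Testing composite hypotheses after filtering}\label{subsec-filter}

The simplest filter retains the $p$-values that are at most $\tau$ and divides them by $\tau$ \citep{Zhao19,Ellis20}. A null $p$-value $p$ is called \emph{conditionally valid} if
\begin{equation}\label{eq-cv}
\mP(p\le\alpha\tau)\le\alpha\,\mP(p\le\tau)\qquad\text{for all }\alpha,\tau\in(0,1].
\end{equation}
Ordinary validity is the case $\tau=1$, and it does not imply \eqref{eq-cv}. For instance, the Bonferroni combination of two independent uniform $p$-values has distribution function $x-x^2/4$ for $x<1$, which violates \eqref{eq-cv}.

Condition \eqref{eq-cv} holds for one-sided tests in families with a monotone likelihood ratio; see \citet{Zhao19}, and \citet{Sood24} for further examples. Multiparameter composite hypotheses are harder. \citet{DHHR} proved \eqref{eq-cv} for Fisher's PC $p$-value when the studies are independent and the elementary null $p$-values are uniform or follow Lehmann alternatives. Their tool is a hazard rate inequality for partial sums of order statistics, and their procedure \texttt{CoFilter} is built on it. They asked about more general composite nulls and about other combining methods.

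Fisher's PC test has a geometric interpretation. If $p_i$ is uniform, then $-2\log p_i$ is distributed as the squared length of a standard bivariate normal vector. The sum of the $n-r+1$ smallest such squared lengths is the squared distance to a union of coordinate subspaces. Fisher's PC statistic is thus a Gaussian likelihood ratio statistic. This raises the question of which likelihood ratio tests survive filtering.

Write $|x|$ for the Euclidean norm and $\|x\|_\Sigma=|\Sigma^{-1/2}x|$. Let $\chi_\ell$ denote the square root of a $\chi^2_\ell$ variable, with $\chi_0=0$, and let $\bF_\ell(t)=\mP(\chi_\ell>t)$. The likelihood ratio statistic for $\Theta$ against the unrestricted alternative is $T^2$, and its $p$-value on $\ell\ge1$ degrees of freedom is $p^{[\ell]}$, where
\begin{equation}\label{eq-T}
T=\min_{a\in\Theta}\|X-a\|_\Sigma,\qquad p^{[\ell]}=\bF_\ell(T).
\end{equation}
Even the choice of $\ell$ that makes $p^{[\ell]}$ valid is a delicate matter. At smooth points, \citet{Wilks38} gives the codimension of $\Theta$ in the large sample limit. At boundaries and singularities the limit changes, and the codimension can be too small \citep{Chernoff54,Drton09,Mitchell19}. Finite sample bounds in the usual stochastic order are known for convex cones \citep{Perlman69,Kodde86} and for manifolds of bounded curvature \citep{AM16}.

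\subsection{Contributions}\label{subsec-contrib}

We attach to each closed set an integer $\nu(\Theta)$, defined through its affine sections (Definition \ref{def-peak}). Our main result, Theorem \ref{thm-main}, shows that the following are equivalent:
\begin{itemize}
\item $\ell\ge\nu(\Theta)$;
\item $p^{[\ell]}$ is valid at one level, for all $\theta\in\Theta$ and all $\Sigma$;
\item $p^{[\ell]}$ is conditionally valid, for all $\theta\in\Theta$ and all $\Sigma$.
\end{itemize}
No smoothness, convexity or conic structure is assumed. Within this class of tests, filtering never requires additional degrees of freedom.

The theorem follows from a hazard rate inequality, Theorem \ref{thm-hr}. That inequality also covers curved null sets at a given $\Sigma$, at the price of a shift whose constant is optimal. Proposition \ref{prop-counter} shows that conditional validity is not automatic for Gaussian likelihood ratio tests: the classical chi-bar-square test of $\theta\le0$, calibrated exactly for a given $\Sigma$, can violate \eqref{eq-cv}.

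Proposition \ref{prop-semialg} identifies the semialgebraic hypotheses for which $\nu$ equals the codimension. Section \ref{sec-estimated} treats an unknown scale factor exactly and an estimated covariance matrix asymptotically. Section \ref{sec-applications} gives conditionally valid PC tests for correlated studies, and tests for two hypotheses that are not unions of subspaces.

The proof of the inequality has two steps. The first replaces $X$ by normal vectors of rank at most $\ell$ whose means lie in or near $\Theta$. The idea of such a reduction is due to \citet{Klartag18}. He used the stochastic localization of \citet{Eldan13} to bound the Gaussian measure of neighborhoods of complex-analytic sets, and asked in his Remark 3.5 about real submanifolds. We obtain a reduction for real closed sets from a maximum principle for the heat equation. The second step conditions on the direction of the normal vector and uses log-concavity of its length, as \citet{DHHR} do for gamma variables. Conditions close to our bound on $\nu$ occur in complex and tropical geometry: the local maximum property of \citet{Slod86}, the absence of supporting caps in \citet{Mikhalkin04}, and the higher convexity studied by \citet{NS16}.

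\section{Testing multiple composite null hypotheses}\label{sec-multiple}

\begin{definition}\label{def-peak}
A closed set $\Theta$ has a \emph{$k$-dimensional peak} at $a\in\Theta$ if there are a linear subspace $V$ of dimension $k$, a vector $c$ and a number $\delta>0$ such that
\[
c^\top v<0\qquad\text{whenever }v\in V,\ \ 0<|v|\le\delta,\ \ a+v\in\Theta.
\]
We denote by $\nu(\Theta)$ the largest dimension of a peak of $\Theta$.
\end{definition}

An isolated point of the section $\Theta\cap(a+V)$ counts as a peak, and $V$ can always be replaced by a subspace of $V$. The number $\nu$ is invariant under invertible affine maps, so it does not involve $\Sigma$. It equals $k$ for an affine subspace of codimension $k$. In the plane it equals $2$ for a parabola or a half-line, and $1$ for three half-lines that leave a point at angles of $120^\circ$.

Now let $X_j\sim N_n(\theta_j,\Sigma_j)$ be the data for feature $j=1,\dots,m$, with null hypothesis $\theta_j\in\Theta_j$. The following is the procedure of \citet{Zhao19}, \citet{Ellis20} and \citet{DHHR}, applied to the $p$-values \eqref{eq-T}.

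\begin{algo}\label{algo}
Fix $\tau\in(0,1]$ and positive integers $\ell_j\ge\nu(\Theta_j)$.
\begin{itemize}
\item[(i)] For each feature, compute $p_j$ from \eqref{eq-T} with $\ell_j$ degrees of freedom.
\item[(ii)] Retain the features in $S_\tau=\{j:p_j\le\tau\}$.
\item[(iii)] Apply a level $\alpha$ multiple test to $\{p_j/\tau:j\in S_\tau\}$.
\end{itemize}
\end{algo}

Corollary \ref{cor-fdr} gives its error control for independent features. To run it we need $\nu$, and the next two results cover the examples in this paper.

\begin{lemma}\label{lem-flat}
If every point of $\Theta$ lies in an affine subspace of codimension $\ell$ contained in $\Theta$, then $\nu(\Theta)\le\ell$.
\end{lemma}

\begin{proof}
Let $a\in\Theta$ and $\dim V>\ell$. Then $V$ contains a vector $v\ne0$ parallel to the subspace through $a$. All points $a\pm sv$ belong to $\Theta$, and $c^\top v$ and $-c^\top v$ cannot both be negative.
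\end{proof}

A finite polyhedral complex has \emph{pure dimension} $d$ if all its maximal cells have dimension $d$. Given a $(d-1)$-dimensional cell $F$ and a $d$-dimensional cell $P\supset F$, choose a vector $u_P$ that points from $F$ into the relative interior of $P$. We call the complex \emph{weakly balanced} if, for every such $F$, some nontrivial nonnegative combination of the vectors $u_P$ is parallel to $F$. Recall that a semialgebraic set is one described by finitely many polynomial equations and inequalities.

\begin{proposition}\label{prop-semialg}
Let $\Theta$ be nonempty, closed and semialgebraic, of dimension $d<n$. Then $\nu(\Theta)\ge n-d$. Equality holds if and only if $\Theta$ is the union of the cells of a weakly balanced polyhedral complex of pure dimension $d$.
\end{proposition}

The proof is in the appendix. By Theorem \ref{thm-main} below, these are exactly the semialgebraic hypotheses for which Wilks's degrees of freedom are valid in finite samples under every covariance matrix.

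\section{Main theorem and proof}\label{sec-main}

For a random variable $Y\ge0$, the hazard rate order $Y\le_{hr}\chi_\ell$ means that $\mP(Y>t)/\bF_\ell(t)$ is nonincreasing in $t\ge0$ \citep[Section 1.B]{SS07}. This relation is preserved under mixtures of laws of $Y$. Taking left limits shows that $\mP(Y\ge t)/\bF_\ell(t)$ is then nonincreasing as well. Hence $Y\le_{hr}\chi_\ell$ implies that $\bF_\ell(Y)$ is conditionally valid.

\begin{theorem}\label{thm-main}
Let $\Theta\subset\mR^n$ be nonempty and closed, let $X\sim N_n(\theta,\Sigma)$, and let $1\le\ell\le n$. The following are equivalent, with $\Sigma$ ranging over all positive definite matrices.
\begin{itemize}
\item[(a)] $\nu(\Theta)\le\ell$.
\item[(b)] $T\le_{hr}\chi_\ell$ for all $\theta\in\Theta$ and all $\Sigma$.
\item[(c)] $p^{[\ell]}$ is conditionally valid for all $\theta\in\Theta$ and all $\Sigma$.
\item[(d)] There is an $\alpha\in(0,1)$ such that $\mP(p^{[\ell]}\le\alpha)\le\alpha$ for all $\theta\in\Theta$ and all $\Sigma$.
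\end{itemize}
Moreover, if $\nu=\nu(\Theta)\ge1$, then for every $t>0$,
\begin{equation}\label{eq-size}
\tfrac12\{\bF_{\nu-1}(t)+\bF_\nu(t)\}\ \le\ \sup_{\theta\in\Theta,\ \Sigma}\mP(T>t)\ \le\ \bF_\nu(t).
\end{equation}
\end{theorem}

Both bounds in \eqref{eq-size} are attained. The upper one is attained by a subspace of codimension $\nu$, and the lower one by half of a subspace of codimension $\nu-1$.

\begin{corollary}\label{cor-fdr}
Let $X_1,\dots,X_m$ be independent, with arbitrary known positive definite covariance matrices. Algorithm \ref{algo} controls the family-wise error rate at level $\alpha$ if step (iii) uses the Bonferroni or Holm procedure. It controls the false discovery rate at level $\alpha$ if step (iii) uses the procedure of \citet{BH95}.
\end{corollary}

\begin{proof}
Given $S_\tau$, the variables $p_j/\tau$, $j\in S_\tau$, are independent. Those of true null hypotheses are valid by Theorem \ref{thm-main}(c). The error rates are thus controlled conditionally on $S_\tau$, and hence unconditionally.
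\end{proof}

We deduce Theorem \ref{thm-main} from an inequality for a single covariance matrix. It uses the following bound on the curvature of $\Theta$, which makes sense for any closed set.

\begin{assumption}[with parameters $\ell$ and $\kappa\ge0$]\label{as-curv}
Whenever $\phi$ is a $C^2$ function on $\mR^n$ whose restriction to $\Theta$ has a local maximum at $a\in\Theta$, every linear subspace of dimension $\ell+1$ contains a vector $v$ with
\[
\|v\|_\Sigma=1\qquad\text{and}\qquad v^\top\nabla^2\phi(a)\,v\le\kappa\,|\Sigma^{1/2}\nabla\phi(a)|.
\]
\end{assumption}

\begin{theorem}\label{thm-hr}
Let $\Theta$ be closed, let $X\sim N_n(\theta,\Sigma)$ with $\theta\in\Theta$, and let $1\le\ell\le n$. Under Assumption \ref{as-curv},
\[
(T-n\kappa/2)_+\le_{hr}\chi_\ell.
\]
\end{theorem}

\begin{remark}
Assumption \ref{as-curv} holds for a smooth closed submanifold without boundary, of codimension at most $\ell$, whose geodesics have curvature at most $\kappa$ in the norm $\|\cdot\|_\Sigma$. Indeed, a subspace of dimension $\ell+1$ contains a unit tangent vector $v$. Along the geodesic $\gamma$ in that direction, $0\ge(\phi\circ\gamma)''=v^\top\nabla^2\phi\,v+\nabla\phi^\top\gamma''$ at $a$. The assumption also passes to any closed union of sets that satisfy it, so intersections between the pieces cost nothing.

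The factor $1/2$ in the shift cannot be lowered. Take $\Sigma=I$, $\ell=1$, and a sphere of radius $n/(2b)$, so that $n\kappa/2=b$. As $n\to\infty$, $T$ converges in law to $|\zeta+b|$ with $\zeta\sim N(0,1)$. For $b'<b$, the upper tail of $|\zeta+b|-b'$ is eventually larger than that of $\chi_1$.
\end{remark}

\subsection{Proof of Theorem \ref{thm-hr}}

The change of variables $x\mapsto\Sigma^{-1/2}x$ reduces the theorem to the case $\Sigma=I$, which we assume in this subsection. Let $Z\sim N_n(0,I)$ and $\xi\sim N_\ell(0,I)$. The first lemma reduces the rank of the normal vector from $n$ to $\ell$.

\begin{lemma}\label{lem-reduction}
Let Assumption \ref{as-curv} hold, and let $g:\mR^n\to\mR$ be bounded and uniformly continuous. Suppose that $\mE g(a+B\xi)\le0$ whenever $\dist(a,\Theta)\le n\kappa/2$ and $B$ is an $n\times\ell$ matrix of operator norm at most one. Then $\mE g(\theta+Z)\le0$ for every $\theta\in\Theta$.
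\end{lemma}

\begin{proof}
After mollifying $g$ and subtracting an arbitrarily small constant, we may assume that $g$ has bounded derivatives of all orders. For positive semidefinite $A$, put
\[
u(a,A)=\mE g(a+A^{1/2}Z).
\]
Below, $\nabla$ always acts on $a$. The function $u$ and its derivatives in $a$ are bounded and jointly continuous in $(a,A)$. Consider the closed set
\[
\mathcal D=\Big\{(a,A):\ 0\preceq A\preceq I,\ \ \dist(a,\Theta)\le\frac\kappa2\,(n-\tr A)\Big\},
\]
which contains $(\theta,I)$.

Suppose that $u(\theta,I)>0$. Choose $\varepsilon>0$ so small that
\[
w(a,A)=u(a,A)-\varepsilon\,(|a|^2+2\tr A)
\]
is positive at $(\theta,I)$. Since $u$ is bounded, $w$ attains its maximum over $\mathcal D$ at some point $(a,A)$, and $u(a,A)>0$ there. If $A$ had rank at most $\ell$, we could write $A=BB^\top$ with $B$ as in the hypothesis, which would give $u(a,A)\le0$. So the range of $A$ has dimension at least $\ell+1$.

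Let $v$ be any unit vector in the range of $A$. For small $s>0$, the matrix $A_s=A-svv^\top$ is positive semidefinite. With $\zeta\sim N(0,1)$, Taylor's formula gives
\[
u(a,A)=\mE u(a+\sqrt s\,\zeta v,A_s)=u(a,A_s)+\frac s2\,v^\top\nabla^2u(a,A)\,v+o(s).
\]
Since $\tr A_s=\tr A-s$ and $\nabla^2w=\nabla^2u-2\varepsilon I$, it follows that
\[
w(a,A_s)=w(a,A)+s\Big\{\varepsilon-\frac12\,v^\top\nabla^2w(a,A)\,v\Big\}+o(s).
\]
Let $e$ be a unit vector with $e^\top\nabla w(a,A)=|\nabla w(a,A)|$. The point $(a+\kappa se/2,A_s)$ lies in $\mathcal D$. By maximality,
\[
0\ge w(a+\kappa se/2,A_s)-w(a,A)
=s\Big\{\frac\kappa2|\nabla w(a,A)|+\varepsilon-\frac12\,v^\top\nabla^2w(a,A)\,v\Big\}+o(s).
\]
Therefore
\begin{equation}\label{eq-hess}
v^\top\nabla^2w(a,A)\,v\ \ge\ \kappa\,|\nabla w(a,A)|+2\varepsilon
\qquad\text{for all unit vectors $v$ in the range of $A$.}
\end{equation}

Finally, let $b$ be a point of $\Theta$ nearest to $a$, and put $\phi(x)=w(x+a-b,A)$. For $x\in\Theta$ we have $\dist(x+a-b,\Theta)\le|a-b|$, so $(x+a-b,A)\in\mathcal D$. Thus $\phi$ attains its maximum over $\Theta$ at $b$. Its derivatives at $b$ are those of $w(\cdot,A)$ at $a$, so \eqref{eq-hess} contradicts Assumption \ref{as-curv}.
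\end{proof}

The second lemma treats the reduced problem.

\begin{lemma}\label{lem-radial}
If $f:\mR^\ell\to[0,\infty)$ is $1$-Lipschitz and $f(0)=0$, then $f(\xi)\le_{hr}\chi_\ell$.
\end{lemma}

\begin{proof}
The length $R=|\xi|$ is distributed as $\chi_\ell$ and is independent of the direction $\xi/|\xi|$. By conditioning on the direction, it suffices to show that $h(R)\le_{hr}\chi_\ell$ for every $1$-Lipschitz $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$.

Fix $0\le s<t$ and put $\delta=t-s$. We may assume that $h$ exceeds $t$ somewhere. Let $\rho=\inf\{x:h(x)>t\}$. Then $h(\rho)=t$ and $\rho\ge t$. For $\rho-\delta<x<\rho$ we have $s<h(x)\le t$. Hence
\[
\mP\{h(R)>t\}\le\bF_\ell(\rho),\qquad
\mP\{s<h(R)\le t\}\ge\bF_\ell(\rho-\delta)-\bF_\ell(\rho).
\]
These two bounds give the first inequality in
\[
\frac{\mP\{h(R)>s\}}{\mP\{h(R)>t\}}\ \ge\ \frac{\bF_\ell(\rho-\delta)}{\bF_\ell(\rho)}\ \ge\ \frac{\bF_\ell(s)}{\bF_\ell(t)}.
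\]
The second holds because $\rho\ge t$ and $\bF_\ell$ is log-concave, being the tail of a log-concave density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-hr}]
Put $f(x)=\{\dist(x,\Theta)-n\kappa/2\}_+$. Fix $0\le s<t$ and $\eta>0$, and define
\[
g(x)=\frac1\eta\int_0^\eta\left[\frac{\II\{f(x)>t+z\}}{\bF_\ell(t+z)}-\frac{\II\{f(x)>s+z\}}{\bF_\ell(s+z)}\right]dz.
\]
This function is bounded and Lipschitz. For $a$ and $B$ as in Lemma \ref{lem-reduction}, the map $y\mapsto f(a+By)$ is $1$-Lipschitz and vanishes at the origin. Lemma \ref{lem-radial} thus gives $\mE g(a+B\xi)\le0$, and Lemma \ref{lem-reduction} gives $\mE g(X)\le0$. Letting $\eta\downarrow0$ and using the right continuity of survival functions, we obtain
\[
\frac{\mP\{f(X)>t\}}{\bF_\ell(t)}\le\frac{\mP\{f(X)>s\}}{\bF_\ell(s)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

For the converse direction we choose a covariance matrix under which a peak looks like half of a subspace.

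\begin{lemma}\label{lem-lower}
If $\Theta$ has a $k$-dimensional peak at $\theta$, with $k\ge1$, then for $X\sim N_n(\theta,\Sigma)$ and every $t>0$,
\[
\sup_\Sigma\mP(T>t)\ge\tfrac12\{\bF_{k-1}(t)+\bF_k(t)\}.
\]
\end{lemma}

\begin{proof}
If $c$ is orthogonal to $V$, the peak is an isolated point of the section, and any other $c$ can be used. So we may choose coordinates $(x,y,z)\in\mR\times\mR^{k-1}\times\mR^{n-k}$ in which $\theta=0$, $V=\{z=0\}$, and
\begin{equation}\label{eq-peakcoord}
x<0\qquad\text{whenever }(x,y,0)\in\Theta\text{ and }0<|(x,y)|\le\delta.
\end{equation}
Fix $R>\eta>0$ and consider the compact set
\[
Q=\{(x,y):\ |(x,y)|\le R,\ \max(x,|y|)\ge\eta\}.
\]
Put $\sigma_2=\delta/R$. By \eqref{eq-peakcoord} and compactness, there is $\beta>0$ such that $x\le-\beta$ at all points $(x,y,0)\in\Theta$ with $|(x,y)|\le\delta$ and $|y|\ge\sigma_2\eta$. Choose $0<\sigma_1\le\sigma_2$ with $\sigma_1R<\beta$.

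For $(x,y)\in Q$, the point $(\sigma_1x,\sigma_2y,0)$ has norm at most $\delta$ and is not in $\Theta$. This follows from \eqref{eq-peakcoord} if $x\ge\eta$, and from the choice of $\sigma_1$ if $|y|\ge\eta$. These points form a compact set, so we can choose $\sigma_3>0$ with $\sigma_3R$ smaller than its distance from $\Theta$.

Take $\Sigma^{1/2}=\operatorname{diag}(\sigma_1,\sigma_2I_{k-1},\sigma_3I_{n-k})$. By construction, every point of $\Sigma^{-1/2}\Theta$ of norm at most $R$ has $x<\eta$ and $|y|<\eta$. It is therefore within $2\eta$ of the set $H=\{x\le0,\ y=0\}$. With $Z=\Sigma^{-1/2}X\sim N_n(0,I)$,
\[
T=\dist(Z,\Sigma^{-1/2}\Theta)\ge\min\{\dist(Z,H)-2\eta,\ R-|Z|\}.
\]
The variable $\dist(Z,H)^2=(Z_1)_+^2+Z_2^2+\dots+Z_k^2$ is an equal mixture of $\chi^2_{k-1}$ and $\chi^2_k$. Let $R\to\infty$ and $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
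Assume (a). We show that Assumption \ref{as-curv} holds with $\kappa=0$ for every $\Sigma$. Otherwise, some $\phi$ has a local maximum on $\Theta$ at a point $a$ where $\nabla^2\phi(a)$ is positive definite on a subspace $V$ of dimension $\ell+1$. For small nonzero $v\in V$ with $a+v\in\Theta$, we then have
\[
\nabla\phi(a)^\top v<\phi(a+v)-\phi(a)\le0.
\]
This is a peak of dimension $\ell+1$, contrary to (a). So Theorem \ref{thm-hr} gives (b).

We have already seen that (b) implies (c), and (c) implies (d) on taking $\tau=1$. If (a) fails, apply Lemma \ref{lem-lower} with $k=\ell+1$ and $\bF_\ell(t)=\alpha$. Its lower bound exceeds $\alpha$, so (d) fails. Finally, \eqref{eq-size} combines Lemma \ref{lem-lower} for $k=\nu$ with (b) for $\ell=\nu$.
\end{proof}

\subsection{Exact calibration need not survive filtering}

For the one-sided null $\Theta=(-\infty,0]^n$ and a given $\Sigma$, the least favorable mean is $0$. The classical chi-bar-square $p$-value is $\overline G(T)$, where $\overline G(t)=\mP_{\theta=0}(T\ge t)$ \citep{Silvapulle05}. It is valid, but it cannot always be filtered.

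\begin{proposition}\label{prop-counter}
For $n=5$, there are a positive definite $\Sigma$ and a mean $\theta\le0$ under which $\overline G(T)$ is not conditionally valid.
\end{proposition}

\begin{proof}
By duality, $T=\max\{\lambda^\top X:\lambda\ge0,\ \lambda^\top\Sigma\lambda\le1\}$. Let $e_1,e_2,e_3$ be the standard basis of $\mR^3$. For a small $\varepsilon>0$, let $M$ be the $5\times3$ matrix with rows
\[
e_1,\quad e_2,\quad e_3+\varepsilon e_1,\quad e_3+\varepsilon e_2,\quad e_3.
\]
All five rows generate the positive orthant $D$, and the first four generate a cone $C\subset D$. Take $\Sigma=MM^\top+\eta I$, so that $X=\theta+MZ+\sqrt\eta Z'$ with independent standard normal vectors $Z\in\mR^3$ and $Z'\in\mR^5$. The set $\{\lambda\ge0:|M^\top\lambda|\le1\}$ is compact. Hence, as $\eta\downarrow0$, $T$ converges to $|\Pi_DZ|$ if $\theta=0$, and to $|\Pi_CZ|$ if $\theta=(0,0,0,0,-1/\eta)$. Here $\Pi_K$ is the Euclidean projection onto a cone $K$.

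For $K\in\{C,D\}$, let $A_K$ and $L_K$ be the area and perimeter of the spherical polygon cut out by $K$. Splitting according to the face of $K$ that contains $\Pi_KZ$ gives
\[
\mP(|\Pi_KZ|\ge t)=\frac{A_K}{4\pi}\bF_3(t)+\frac{L_K}{4\pi}\bF_2(t)+O\{\bF_1(t)\}.
\]
As $t\to\infty$, both $\bF_1/\bF_2$ and $\bF_2/\bF_3$ tend to zero, so
\[
\frac{\mP(|\Pi_CZ|\ge t)}{\mP(|\Pi_DZ|\ge t)}
=\frac{A_C}{A_D}\left[1+\Big\{\frac{L_C}{A_C}-\frac{L_D}{A_D}+o(1)\Big\}\frac{\bF_2(t)}{\bF_3(t)}\right].
\]
The polygon of $C$ is that of $D$ with one right-angled corner cut off. The cut lowers the perimeter by $(2-\sqrt2)\varepsilon+O(\varepsilon^2)$ and the area by $O(\varepsilon^2)$. Thus $L_C/A_C<L_D/A_D$ for small $\varepsilon$, and the ratio tends to its limit from below. In particular, there are $0<s<t$ such that the ratio is strictly larger at $t$ than at $s$. For small $\eta$, the same is true of $\mP_\theta(T\ge\cdot)/\overline G(\cdot)$. This violates \eqref{eq-cv} with $\tau=\overline G(s)$ and $\alpha\tau=\overline G(t)$.
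\end{proof}

\section{Estimated covariance and singular points}\label{sec-estimated}

We first allow an unknown scale factor, as in the normal linear model.

\begin{proposition}\label{prop-F}
Let $\ell\ge\max\{\nu(\Theta),1\}$ and $X\sim N_n(\theta,\sigma^2\Sigma)$, with $\theta\in\Theta$ and $\Sigma$ known. Let $\hat\sigma^2\sim\sigma^2\chi^2_k/k$ be independent of $X$. The $p$-value obtained by referring $T^2/(\ell\hat\sigma^2)$ to the $F_{\ell,k}$ distribution is conditionally valid.
\end{proposition}

\begin{proof}
We may take $\sigma=1$. By Theorem \ref{thm-main}, $\omega(t)=\mP(T\ge t)/\bF_\ell(t)$ is nonincreasing and at most one. For $x>0$,
\[
\frac{\mP(T\ge x\hat\sigma)}{\mE\bF_\ell(x\hat\sigma)}=\mE\,\omega(Y_x),
\]
where $Y_x$ has density proportional to $\bF_\ell(y)\,y^{k-1}\exp\{-ky^2/(2x^2)\}$ on $(0,\infty)$. These laws increase with $x$ in the likelihood ratio order. The displayed ratio is therefore nonincreasing in $x$ and at most one, which gives \eqref{eq-cv}.
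\end{proof}

Next, let $\hat\theta_N$ be an estimator and $\hat\Sigma_N$ a positive definite estimate of its covariance. Suppose that the true values $\theta_N$ lie in $\Theta$ and that, for some positive definite $\Sigma_N$,
\begin{equation}\label{eq-clt}
\Sigma_N^{-1/2}(\hat\theta_N-\theta_N)\xrightarrow{d}N_n(0,I),\qquad
\Sigma_N^{-1/2}\hat\Sigma_N\Sigma_N^{-1/2}\xrightarrow{\mP}I.
\end{equation}
Put $\hat T_N=\min_{a\in\Theta}\|\hat\theta_N-a\|_{\hat\Sigma_N}$ and $\hat p_N=\bF_\ell(\hat T_N)$, where $1\le\ell\le n$. The asymptotic form of \eqref{eq-cv} is
\begin{equation}\label{eq-acv}
\limsup_{N\to\infty}\big\{\mP(\hat p_N\le\alpha\tau)-\alpha\,\mP(\hat p_N\le\tau)\big\}\le0\qquad\text{for all }\alpha,\tau\in(0,1].
\end{equation}

Under root-$N$ asymptotics only the local shape of $\Theta$ matters. Say that closed sets converge if their distance functions converge pointwise. Any sequence of closed sets containing the origin has a convergent subsequence, and invertible linear maps preserve convergence \citep[Chapter 4]{RW98}. A \emph{local limit} of $\Theta$ at $\theta_0$ is a limit of sets $\sqrt{N_j}\,(\Theta-\theta_j)$, where the integers $N_j$ increase to infinity and $\theta_j\to\theta_0$ in $\Theta$.

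\begin{proposition}\label{prop-asymp}
\begin{itemize}
\item[(i)] If $\nu(\Theta)\le\ell$, then \eqref{eq-clt} implies \eqref{eq-acv}, with no restriction on the eigenvalues of $\Sigma_N$.
\item[(ii)] If every local limit $K$ at $\theta_0$ has $\nu(K)\le\ell$, then \eqref{eq-clt} implies \eqref{eq-acv} whenever $\theta_N\to\theta_0$ and $\Sigma_N=\Sigma/N$.
\item[(iii)] If some local limit $K$ at $\theta_0$ has $\nu(K)>\ell$, then for each $\alpha\in(0,1)$ there are $\Sigma$ and $\theta_N\to\theta_0$ in $\Theta$ such that \eqref{eq-clt} with $\Sigma_N=\Sigma/N$ implies $\limsup_N\mP(\hat p_N\le\alpha)>\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
By Skorokhod's representation, we may assume that \eqref{eq-clt} holds almost surely, with first limit $Z$. The functions $f_N(z)=\dist\{z,\Sigma_N^{-1/2}(\Theta-\theta_N)\}$ are $1$-Lipschitz and vanish at the origin. Hence $\hat T_N-f_N(Z)\to0$ almost surely.

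Suppose that $\hat T_N-Y_N\to0$ almost surely, where each $Y_N\le_{hr}\chi_\ell$. For $\alpha<1$, let $\bF_\ell(s)=\tau$ and $\bF_\ell(t)=\alpha\tau$. Then for $0<\eta<(t-s)/2$,
\[
\mP(\hat T_N\ge t)\le\mP(Y_N>t-\eta)+o(1)\le\frac{\bF_\ell(t-\eta)}{\bF_\ell(s+\eta)}\,\mP(\hat T_N\ge s)+o(1),
\]
and \eqref{eq-acv} follows as $\eta\downarrow0$.

For (i), take $Y_N=f_N(Z)$ and apply Theorem \ref{thm-main}. For (ii), every subsequence has a further subsequence along which $\sqrt N(\Theta-\theta_N)$ converges to a local limit $K$. Along it, take $Y_N=\dist(Z,\Sigma^{-1/2}K)$.

For (iii), let $K=\lim_j\sqrt{N_j}(\Theta-\theta_j)$ have a peak of dimension $\ell+1$ at $a$. Choose $\theta'_j\in\Theta$ with $\sqrt{N_j}(\theta'_j-\theta_j)\to a$, so that $\sqrt{N_j}(\Theta-\theta_j')\to K-a$. Let $\bF_\ell(t)=\alpha$. Lemma \ref{lem-lower} gives a $\Sigma$ with $\mP[\dist\{Z,\Sigma^{-1/2}(K-a)\}>t]>\alpha$. Use the true value $\theta'_j$ at sample size $N_j$ and $\theta_0$ at all other sample sizes, and apply Fatou's lemma.
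\end{proof}

\section{Applications}\label{sec-applications}

\subsection{Partial conjunction hypotheses in correlated studies}

Let $2\le r\le n$ and $\ell=n-r+1$. The two-sided, one-sided and directional PC null sets are
\begin{align*}
\Theta^{0}&=\{\theta:\text{at most $r-1$ coordinates are nonzero}\},\\
\Theta^{+}&=\{\theta:\text{at most $r-1$ coordinates are positive}\},\\
\Theta^{\pm}&=\Theta^+\cap(-\Theta^+).
\end{align*}
Rejecting $\Theta^\pm$ shows that at least $r$ nonzero effects have the same sign.

\begin{corollary}\label{cor-pc}
Each of the three sets has $\nu=n-r+1$. Hence, for every known positive definite $\Sigma$, each likelihood ratio $p$-value on $n-r+1$ degrees of freedom is conditionally valid. No smaller integer number of degrees of freedom is valid for all $\Sigma$.
\end{corollary}

\begin{proof}
Let $a$ have its first $r-1$ coordinates equal to one and the others zero. Let $V$ be spanned by the last $\ell$ coordinate vectors. The point $a$ belongs to all three sets, and all three are contained in $\Theta^+$. If $v\in V$ and $a+v\in\Theta^+$, then $v\le0$. So $c=(1,\dots,1)$ exhibits an $\ell$-dimensional peak in each set.

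For the upper bound we use Lemma \ref{lem-flat}. Given $\theta$ in $\Theta^0$ or $\Theta^+$, hold $\ell$ zero or nonpositive coordinates fixed, respectively, and let the others vary.

Given $\theta\in\Theta^\pm$, match positive with negative coordinates as far as possible. This divides the nonzero coordinates into at most $r-1$ groups, each a singleton or a pair of opposite signs. By splitting pairs or adding zero coordinates as singletons, we obtain exactly $r-1$ disjoint groups. Associate with a singleton its coordinate vector, and with a pair the restriction of $\theta$ to that pair. These vectors span an $(r-1)$-dimensional subspace that contains $\theta$. Any vector in it has at most one positive and one negative entry in each group, and so belongs to $\Theta^\pm$.
\end{proof}

For $\Theta^0$ the statistic is $T^2=\min_{|A|=\ell}X_A^\top\Sigma_{AA}^{-1}X_A$, where $A$ ranges over subsets of the studies. The directional hypothesis needs no additional degrees of freedom and no doubling of the $p$-value.

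Stouffer's combination is covered too. For each $A$ of size $\ell$, choose nonnegative weights $w_A$ supported on $A$, with $w_A^\top\Sigma w_A=1$. Put $p=\max_A\{1-\Phi(w_A^\top X)\}$, where $\Phi$ is the standard normal distribution function. The union of the half-spaces $\{x:w_A^\top x\le0\}$ contains $\Theta^+$ and has $\nu\le1$ by Lemma \ref{lem-flat}. The distance from $X$ to this union is $(\min_Aw_A^\top X)_+$, so $\{p\le x\}=\{p^{[1]}\le2x\}$ for $x<1/2$. Thus, under $\Theta^+$ and for every $\Sigma$, the $p$-value $p$ satisfies \eqref{eq-cv} for all $\tau<1/2$.

\begin{remark}
Lemma \ref{lem-radial} alone recovers the inequality of \citet{DHHR}, together with the extension that they conjectured. Let $p_1,\dots,p_\ell$ be conditionally valid, mutually independent, and independent of $(p_{\ell+1},\dots,p_n)$. For $i\le\ell$, the function $\mP(p_i\le x)/x$ is the distribution function of some $W_i\in[0,1]$. So $p_i$ has the law of $\max\{\exp(-|\xi_i|^2/2),W_i\}$, with $\xi_i\sim N_2(0,I)$ independent of $W_i$. Condition on the $W_i$ and on $p_{\ell+1},\dots,p_n$. Then
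\[
\min_{|A|=\ell}\Big(-2\sum_{i\in A}\log p_i\Big)^{1/2}
\]
is a $1$-Lipschitz function of $(\xi_1,\dots,\xi_\ell)$ that vanishes at the origin. It is therefore $\le_{hr}\chi_{2\ell}$, and Fisher's PC $p$-value is conditionally valid.
\end{remark}

\subsection{Ties for the largest mean and tree metrics}

Hypotheses that are not unions of subspaces can also have $\nu$ equal to their codimension. For $2\le k\le n$, let $\Theta_{\rm tie}$ be the set of $\theta$ whose largest coordinate is attained at least $k$ times.

For the second example, let the coordinates of $\theta$ be the $n=\binom q2$ distances among $q\ge4$ taxa. Let $\Theta_{\rm tree}$ consist of the path-length vectors of trees with these taxa as leaves. The topology is unspecified, interior edge lengths are nonnegative, and pendant edge lengths are unrestricted.

\begin{corollary}\label{cor-trees}
We have $\nu(\Theta_{\rm tie})=k-1$ and $\nu(\Theta_{\rm tree})=\binom{q-2}2$. With these degrees of freedom, the likelihood ratio $p$-values are conditionally valid at every null point, for every known positive definite $\Sigma$.
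\end{corollary}

\begin{proof}
We apply Proposition \ref{prop-semialg}. The cells of $\Theta_{\rm tie}$ are $P_J=\{\theta:\theta_i=\max_j\theta_j\text{ for all }i\in J\}$ with $|J|\ge k$. They form a complex of pure dimension $n-k+1$. If $|J|=k+1$, the maximal cells containing $P_J$ are entered in the directions $-e_i$, $i\in J$, where $e_i$ is the $i$th coordinate vector. The sum of these directions is parallel to $P_J$.

The set $\Theta_{\rm tree}$ is a polyhedral complex of pure dimension $2q-3$, with one cell for each topology \citep{SpSt04}. For a set $A$ of taxa, let $\delta_A$ be the indicator vector of the pairs separated by $A$. A cell of dimension $2q-4$ corresponds to a tree with one vertex of degree four, which divides the taxa into sets $A,B,C,D$. The three maximal cells containing it are entered in the directions $\delta_{A\cup B}$, $\delta_{A\cup C}$ and $\delta_{A\cup D}$. Checking each pair of taxa shows that
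\[
\delta_{A\cup B}+\delta_{A\cup C}+\delta_{A\cup D}=\delta_A+\delta_B+\delta_C+\delta_D,
\]
and the right side is parallel to the cell. Finally, $\binom q2-(2q-3)=\binom{q-2}2$.
\end{proof}

For $k=2$, validity is known from work on rank verification \citep{GM87,Sood25}. The case of three competing trees is analyzed in detail by \citet{Mitchell19}. Corollary \ref{cor-trees} applies to any $k$ and any number of taxa, including null points at or near unresolved trees.

\section{Discussion}\label{sec-discussion}

For a normal mean, one integer determines both when a chi-square likelihood ratio test is valid under all covariance matrices and when it can be filtered. Conditional validity therefore need not be proved separately for each new composite hypothesis. It suffices to examine the peaks of the null set.

The necessity of $\nu$ degrees of freedom concerns validity for all $\Sigma$, and its proof uses ill-conditioned matrices. For a given $\Sigma$, smaller critical values may be available. Theorem \ref{thm-hr} supplies some that can be filtered, while Proposition \ref{prop-counter} shows that exact ones need not be.

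Three questions remain open. First, when the lower bound in \eqref{eq-size} is the true worst case, we do not know whether calibration by that mixture is conditionally valid. Second, for a completely unknown $\Sigma$ our results are asymptotic; it would be interesting to know whether Hotelling's distribution in dimension $\nu$ gives a finite sample bound. Third, Corollary \ref{cor-fdr} allows any correlation between studies but requires independent features. For weakly dependent features, conditional validity is the property of the null $p$-values assumed in the asymptotic results of \citet[Section 4]{DHHR}. Finite sample control under dependence between features is not addressed here.

\appendix
\section*{Appendix: Proof of Proposition \ref{prop-semialg}}

\begin{proof}
\emph{The lower bound.}
A closed semialgebraic set is a finite disjoint union of connected smooth manifolds, called strata, such that the closure of each stratum is the union of itself and strata of lower dimension \citep[Section 9.1]{BCR98}. Call a stratum maximal if it is not in the closure of another. The maximal strata are relatively open in $\Theta$, and their union is dense in $\Theta$.

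Let $a$ lie in a maximal stratum of dimension $j$, with normal space $\mathcal N$ at $a$. Near $a$, the set $\Theta$ is a graph $\{a+x+\psi(x)\}$ over the tangent space. Here $\psi$ takes values in $\mathcal N$, and $\psi$ and its first derivative vanish at $0$. Taking $V=\mathcal N$ gives a peak of dimension $n-j\ge n-d$. If the second derivative of $\psi$ at $0$ is nonzero, there are $c\in\mathcal N$ and a tangent vector $x$ with $c^\top D^2\psi(0)[x,x]<0$. Then $V=\mathcal N+\mR x$ gives a peak of dimension $n-j+1$.

\emph{Necessity.}
Suppose that $\nu(\Theta)=n-d$. By the previous paragraph, every maximal stratum has dimension $d$ and vanishing second fundamental form. It is thus an open subset of an affine $d$-plane. So $\Theta$ is contained in a finite union of distinct $d$-planes $L_i$.

Choose finitely many hyperplanes such that each $L_i$ is an intersection of some of them. They partition $\mR^n$ into relatively open polyhedra. Let $P\subset L_i$ be one of dimension $d$. It meets none of the other planes.

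Suppose that $P$ contains points $x\notin\Theta$ and $y\in\Theta$. Let $a$ be the first point of $\Theta$ on the segment from $x$ to $y$. Let $V$ be the sum of the normal space of $L_i$ and $\mR(y-x)$. If $v\in V$ is small and nonzero and $a+v\in\Theta$, then $v$ is a positive multiple of $y-x$. So $c=x-y$ gives a peak of dimension $n-d+1$, a contradiction. Hence $P$ is contained in $\Theta$ or disjoint from it. Such polyhedra cover a dense subset of each maximal stratum. Therefore $\Theta$ is a union of their closures, which with their faces form a complex of pure dimension $d$.

Suppose that this complex is not weakly balanced at a cell $F$. Let $V$ be the orthogonal complement of the directions of $F$, and choose the vectors $u_P$ in $V$. No nontrivial nonnegative combination of them vanishes. By Gordan's theorem, there is $c$ with $c^\top u_P<0$ for all $P$. At a relative interior point of $F$, the section of $\Theta$ along $V$ consists locally of the rays in the directions $u_P$. This is again a peak of dimension $n-d+1$, a contradiction.

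\emph{Sufficiency.}
Let $\Theta$ be the union of the cells of a weakly balanced complex of pure dimension $d$. The case $d=0$ is trivial, so let $d\ge1$. Suppose that there is a peak of dimension $n-d+1$, placed at the origin. The cones generated by the cells that contain the origin form a weakly balanced complex of pure dimension $d$. Their union $C$ agrees with $\Theta$ near the origin.

Write $V$ as the kernel of a linear map $\pi:\mR^n\to\mR^{d-1}$. The peak condition becomes
\begin{equation}\label{eq-open}
c^\top v<0\qquad\text{for all unit vectors }v\in C\text{ with }\pi v=0.
\end{equation}
By compactness, \eqref{eq-open} persists under small perturbations of $\pi$ and $c$. We may thus assume that $\pi$ is injective on the span of each $(d-1)$-dimensional cone, and that $v\mapsto(\pi v,c^\top v)$ is injective on the span of each $d$-dimensional cone.

Now $\pi(C)$ has nonempty interior in $\mR^{d-1}$. Choose $y\in\pi(C)$ outside the images of the cones of dimension less than $d-1$, and put $\Gamma=C\cap\pi^{-1}(y)$. The function $c^\top x$ attains its maximum on the nonempty closed set $\Gamma$. Otherwise a maximizing sequence $x_j$ would be unbounded, and a limit point of $x_j/|x_j|$ would violate \eqref{eq-open}.

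Let $x$ be a maximizer. It is not in the relative interior of a $d$-dimensional cone, since $\Gamma$ would then contain an open segment through $x$ on which the function is not constant. So $x$ is in the relative interior of a $(d-1)$-dimensional cone $F$. As $\pi$ maps the span of $F$ onto $\mR^{d-1}$, we can choose the vectors $u_P$ at $F$ with $\pi u_P=0$. By \eqref{eq-open} applied in the limit or, directly, because $x+su_P\in\Gamma$ for small $s>0$, maximality gives $c^\top u_P\le0$. Injectivity then gives $c^\top u_P<0$.

By weak balancing, a nontrivial nonnegative combination of the $u_P$ lies in the span of $F$. It also lies in the kernel of $\pi$, so it is zero. This contradicts $c^\top u_P<0$ for all $P$. Hence $\nu(\Theta)\le n-d$.
\end{proof}

\end{document}
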